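# Exact equilibria of international trade economies in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exchange economies with a block diagonal pattern. There are arbitrarily many countries and consumers, a fixed number of common goods, and a bounded number of domestic goods in each country. Endowments are positive, and utilities are separable, piecewise linear, concave and strictly increasing. We present an algorithm which, when the numbers describing the economy are drawn independently from arbitrary bounded densities, finds an exact equilibrium with high probability in polynomially many arithmetic operations. The main part of the paper shows that such an economy very likely has an equilibrium that withstands disturbances of inverse polynomial size, however many other equilibria it has. Finally we show that without randomness the problem is PPAD-complete, already for three common goods and one domestic good per country.

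**Keywords:** equilibrium, international trade, block diagonal pattern, smoothed analysis, PPAD

## 1. Introduction

An international economy consists of $N$ countries and $c$ common goods, which are traded everywhere. Each country also has at most $d$ domestic goods, which only its own consumers hold and consume. An equilibrium is a system of prices and utility maximizing bundles that clears all markets. The number of goods grows with $N$, but countries affect each other only through the common markets.

Mansur and Whalley [14] used this pattern to decompose the computation of an equilibrium. Van der Laan [13] rewrote the problem on a product of price simplices. Doup, van den Elzen and Talman [9] compared three simplicial algorithms on that product, for economies with two domestic goods per country, up to six common goods and up to five countries. The question behind this work is whether the block pattern keeps the problem manageable when there are many countries.

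We answer this question for separable piecewise linear concave utilities. For this class Devanur and Kannan [8] gave polynomial algorithms when the total number of goods or of consumers is fixed; see also [10]. In general the problem is PPAD-complete, even at inverse polynomial accuracy [3, 18]. For economies on trees there are approximation algorithms [12]. Exact equilibria of games on trees, however, are PPAD-hard to compute [7]. In the smoothed analysis of Spielman and Teng [17] the input is slightly perturbed at random. Such a perturbation does not make bimatrix games or Leontief economies polynomial, unless PPAD has randomized polynomial algorithms [4, 11].

Our main result is that it does make international economies polynomial. The economies and their *data* are defined in section 2.

**Theorem 1.1** Fix $c$ and $d$. There is a deterministic algorithm with the following property. Let the $n$ data of an economy be drawn independently from arbitrary densities on $(0,1]$ that are bounded by $\varphi$. Then for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, the algorithm finds an exact equilibrium within a number of arithmetic operations and comparisons that is polynomial in $n$, $\varphi$ and $1/\varepsilon$.

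The numbers of countries, consumers and linear segments are unrestricted, and the densities need not be known. The theorem covers, for instance, an arbitrary economy whose data are blurred uniformly over intervals of length $1/\varphi$. This is polynomial smoothed complexity in the sense of Beier and Vöcking [1]. Unless PPAD is polynomial, the randomness cannot be dispensed with.

**Theorem 1.2** For all fixed $c\ge3$ and $d\ge1$, computing an exact equilibrium of an economy with rational data is PPAD-complete.

The main difficulty in theorem 1.1 is that each country may have several domestic equilibria at the same world prices. There are then exponentially many combinations, and a union bound cannot show that all equilibria are well conditioned. Debreu's theorem [6] that almost all economies are regular gives no quantitative bound. We show instead that *at least one* equilibrium is well conditioned. Given a poorly conditioned equilibrium, we find a direction in the space of data along which it quickly becomes well conditioned. The direction comes from a short list that is fixed in advance. This adapts to equilibria the isolation arguments of [16] and [1], which select an optimum of a discrete problem.

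The paper is organized as follows. Section 2 divides the behaviour of a country into polynomially many convex pieces. The algorithm is presented in section 3. Section 4 proves that a robust equilibrium exists, which gives theorem 1.1. Theorem 1.2 is proved in section 5, and section 6 contains some remarks.

## 2. The economy and its linear pieces

The common goods are $0,1,\dots,k$, where $k=c-1\ge1$. (For $c=1$ the countries can be solved separately by the lemmas of this section.) Let $G_j$ consist of the common goods and the domestic goods of country $j$. Each country has at least one consumer.

A consumer $i$ of country $j$ has an endowment $w_{ig}>0$ of each $g\in G_j$, and utility $\sum_{g\in G_j}u_{ig}(x_{ig})$. The function $u_{ig}$ is continuous and has linear segments $m=1,\dots,M$, where $M$ may depend on $i$ and $g$. Segment $m$ has length $\ell_{igm}>0$, the last length being infinite, and slope
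$$s_{igm}=\gamma_{igm}+\dots+\gamma_{igM},\qquad\text{with all }\gamma_{igm}>0 .$$
The *data* are the endowments, the finite lengths and the numbers $\gamma_{igm}$. They form a vector $\omega\in\mathbb R^n$. After a change of units, $\omega$ lies in $\Omega=(0,1]^n$.

Prices are positive and normalized by $p_0=1$. An equilibrium exists if the graph with an arc from $i$ to $i'$, whenever $i$ owns a good for which $i'$ is never satiated, is strongly connected ([15]; see [3, theorem 2]). Here good 0 makes this graph complete.

**Definition 2.1** A *pattern* of a consumer declares each of his goods to be either marginal in a segment or at a kink, with at least one good marginal. A bundle $x$ *follows* the pattern at prices $p$ if $p\cdot x=p\cdot w$ and there is a $\lambda>0$ such that, omitting the indices $i$ and $g$ on the data:

- if $g$ is marginal in segment $m$, then $\lambda p_g=s_m$ and $x_g=a_g+y_g$, where $a_g=\ell_1+\dots+\ell_{m-1}$ and $0\le y_g\le\ell_m$;
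- if $g$ is at kink $m$, $0\le m<M$, then $x_g=a_g=\ell_1+\dots+\ell_m$ and $s_{m+1}\le\lambda p_g\le s_m$, where $s_0=\infty$.

The differences between the two sides of these inequalities are the *slacks*. The pattern is followed *strictly* if all slacks are positive.

These are the Kuhn-Tucker conditions, so a bundle that follows a pattern is optimal. The next lemma is the cell decomposition idea of [8].

**Lemma 2.2** At all prices $p$ a consumer has a *canonical* pattern, which depends only on $p$ and his own data and which all his optimal bundles follow. A pattern that is followed strictly is canonical. For any set of consumers of one country, only polynomially many tuples of canonical patterns occur as $p$ varies, and they can be listed in polynomial time.

*Proof.* Let $\lambda$ be the largest ratio $s_{igm}/p_g$ for which the segments with ratio at least $\lambda$ cost at least $p\cdot w_i$. An optimal bundle contains all segments with a larger ratio and spends the rest on those with ratio $\lambda$. This defines the canonical pattern. If a pattern is followed strictly, its multiplier equals this $\lambda$, and its marginal segments are exactly those with ratio $\lambda$.

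The canonical pattern is constant on every cell of the arrangement formed by the hyperplanes $s_{igm}p_h=s_{ihl}p_g$ and $p\cdot(a-w_i)=0$, where $a$ runs through the vectors of kink quantities. These are polynomially many hyperplanes in dimension at most $c+d$. □

A tuple as in the lemma, for all consumers of a country, is called a *listed* pattern of that country. A *state* of country $j$ consists of prices on $G_j$ and optimal bundles that clear its domestic markets. The *label* of the state is the vector $e\in\mathbb R^k$ with
$$e_g=p_g\sum_{i\text{ in country }j}(x_{ig}-w_{ig}),\qquad g=1,\dots,k .$$
By Walras' law, an equilibrium is a family of states with the same common prices whose labels add up to zero.

For a listed pattern $\tau$ and $B\ge1$, let $Z_j(\tau,B)$ be the set of vectors $(p_1,\dots,p_k,e)$ belonging to states that follow $\tau$ and have all prices in $[1/B,B]$. Such labels satisfy $\|e\|_\infty\le nB$.

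**Lemma 2.3** The set $Z_j(\tau,B)$ is a convex polytope. A system of inequalities for it, and a state belonging to any given point of it, can be computed with a number of operations polynomial in $n$.

*Proof.* The conditions on $\lambda$ are linear conditions on $p$, because $\lambda=s_m/p_g$ for a marginal good $g$. Consumer $i$ has $r_i(p)=p\cdot(w_i-a_i)$ left to spend on his marginal segments. Let $c_i(H,p)$ be the full cost of his marginal segments for goods in $H\subset G_j$. This is linear in $p$ or infinite.

By the max-flow min-cut theorem, totals $\mu_g\ge0$ of marginal spending can be attained if and only if all $r_i(p)\ge 0$, $\sum_g\mu_g=\sum_i r_i(p)$, and
$$\sum_{g\in H}\mu_g\le\sum_i\min\{r_i(p),c_i(H,p)\}\qquad\text{for all }H\subset G_j .$$
Each right-hand side is concave. It has polynomially many linear pieces, since $p$ has bounded dimension. The values of all excess demands are linear in $(p,\mu)$.

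We thus have polynomially many linear inequalities in a bounded number of variables, and Fourier-Motzkin elimination gives $Z_j(\tau,B)$. Back substitution and a maximum flow computation recover a state. □

## 3. The algorithm

Like a simplicial algorithm with vector labels, our algorithm looks for $k+1$ points whose labels have the origin in their convex hull. Here the points must lie in one convex piece for every country, so that interpolation between them is exact.

**Definition 3.1** The economy is *$B$-robust* if there are listed patterns $\tau_1,\dots,\tau_N$ with the following property. For every $u\in[-1/B,1/B]^k$ there are points $(p,e_j)\in Z_j(\tau_j,B)$, with the same $p$ for all $j$, such that $\sum_je_j=u$.

A $B$-robust economy is $B'$-robust for all $B'\ge B$. The steps of the algorithm are as follows.

**Step 0.** List the patterns of each country and set $B=2$.

**Step 1.** Set $h=1/(4kNB)$, and cover $[-nB,nB]^k$ by the cubes of the grid $h\mathbb Z^k$. For each country $j$, listed pattern $\tau$ and cube $Q$, compute inequalities for the polytope
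$$P_j(\tau,Q)=\{p\mid (p,e)\in Z_j(\tau,B)\text{ for some }e\in Q\}.$$
Let $V$ be the set of vertices of the arrangement formed by all these inequalities.

**Step 2.** Do the following for each $(p^0,\dots,p^k)\in V^{k+1}$. An *option* of country $j$ is a tuple $(\tau,Q^0,\dots,Q^k)$ with $p^l\in P_j(\tau,Q^l)$ for all $l$. Store with it labels $e_j^l\in Q^l$ such that $(p^l,e^l_j)\in Z_j(\tau,B)$. Its *signature* is the tuple of lower corners of the $k+1$ cubes. For $j=1,\dots,N$ in turn, compute all sums of signatures of options of the countries $1,\dots,j$. Keep one choice of options for each sum.

**Step 3.** For each choice kept for all $N$ countries, try to solve
$$\sum_{l=0}^k\alpha_l\sum_{j=1}^Ne_j^l=0,\qquad\sum_{l=0}^k\alpha_l=1,\qquad\alpha\ge0. \tag{3.1}$$
If there is a solution, output the states belonging to the points $\sum_l\alpha_l(p^l,e_j^l)$ and stop. If there is none for any choice, double $B$ and return to step 1.

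**Lemma 3.2** The output is an equilibrium. A round with parameter $B$ takes a number of operations polynomial in $n$ and $B$. If the economy is $B$-robust, the algorithm stops in that round at the latest.

*Proof.* The first statement follows from the convexity of the sets $Z_j(\tau,B)$. The second holds because $k$ is fixed, so that there are polynomially many cubes, vertices, options and sums of signatures.

Let the economy be $B$-robust. Put $u^0=-(1,\dots,1)/B$, and for $l\ge1$ let $u^l$ be the $l$-th unit vector divided by $B$. For every $y\in\mathbb R^k$,
$$\max_l\,y\cdot u^l\ge\|y\|_1/(3kB). \tag{3.2}$$
Indeed, if every coordinate of $y$ is below $\|y\|_1/(3k)$, then $-\sum_ly_l\ge\|y\|_1/3$.

Apply definition 3.1 to $u^l$, and let $Q_j^l$ be a cube containing the label of country $j$. The polytope $\bigcap_jP_j(\tau_j,Q_j^l)$ is nonempty, so it has a vertex $p^l\in V$. For these vertices, $(\tau_j,Q_j^0,\dots,Q_j^k)$ is an option of country $j$.

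Step 2 therefore keeps a choice with the same sum of signatures. For that choice, $\|\sum_je_j^l-u^l\|_\infty\le Nh=1/(4kB)$ for all $l$. By (3.2), no hyperplane separates the origin from the points $\sum_je^l_j$. Hence (3.1) has a solution. □

## 4. The existence of a robust equilibrium

In this section the data are random as in theorem 1.1, so $\varphi\ge1$. We write *poly* for any positive quantity that does not depend on $\omega$ and is bounded by a polynomial in $n$, $\varphi$ and $1/\varepsilon$. The polynomial may depend on $c$ and $d$. All sets of data that occur are semialgebraic, hence measurable.

**Theorem 4.1** For some $B=\mathrm{poly}$, the economy is $B$-robust with probability at least $1-\varepsilon$.

Theorem 1.1 follows from this theorem and lemma 3.2. We first find an equilibrium with large slacks, then control its domestic markets, and finally its common markets. The first lemma does not use that $c$ and $d$ are fixed.

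**Lemma 4.2** For every $\delta>0$, with probability at least $1-8n\varphi^2\delta$, there is an equilibrium that follows patterns with all slacks at least $\delta$.

*Proof.* Each triple $(i,g,m)$ gives at most four possible slacks. For each of them, the following change of the data increases that slack by $t$.

| slack | change of the data |
|---|---|
| $y_g$, for $g$ marginal in segment $m$ | add $t$ to $w_g$, and to $\ell_m$ if it is finite |
| $\ell_m-y_g$, for $g$ marginal in segment $m$ | add $t$ to $\ell_m$ |
| $s_m-\lambda p_g$, for $g$ at kink $m$ | add $t$ to $\gamma_m$ |
| $\lambda p_g-s_m$, for $g$ at kink $m-1$ | subtract $t$ from $\gamma_m$; if $m>1$, add $t$ to $\gamma_{m-1}$ |

In the first case the consumer consumes his extra endowment. In the other cases no bundle changes. In all four cases we again have an equilibrium with the same prices, multipliers and patterns, and all other slacks keep their values.

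Number the possible slacks $1,\dots,R$, where $R\le4n$, and let $\theta_r$ be the direction of change for slack $r$. Let $\Omega_r$ be the set of data having an equilibrium with patterns in which each of the slacks $1,\dots,r$ is absent or at least $\delta$. Then $\Omega_0=\Omega$.

If $\omega\in\Omega_{r-1}\setminus\Omega_r$, then slack $r$ is present in the equilibrium that puts $\omega$ in $\Omega_{r-1}$. Hence $\omega+t\theta_r\in\Omega_r$ whenever $t\ge\delta$ and $\omega+t\theta_r\in\Omega$. So $\Omega_{r-1}\setminus\Omega_r$ meets every line with direction $\theta_r$ in a set of parameters of diameter at most $\delta$.

The vector $\theta_r$ has at most two nonzero entries, and they are $\pm1$. Conditioning on the other data shows that $\Omega_{r-1}\setminus\Omega_r$ has probability at most $2\varphi^2\delta$. Now sum over $r$. □

Given patterns for all consumers, the *tie graph* has the consumers and the goods as nodes. It joins $i$ to $g$ if $g$ is marginal for $i$. The next lemma is Debreu's argument [6] in our setting.

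**Lemma 4.3** With probability one, all patterns followed by an equilibrium have a forest as tie graph, and are followed by only finitely many equilibria.

*Proof.* A cycle forces two products of distinct independent slopes to be equal. This has probability zero.

Now fix the lengths, the slopes and patterns whose tie graph is a forest. Suppose that it has $I$ consumers, $G$ goods and $r$ components. The normalized prices have $r-1$ free parameters, and the amounts $y_{ig}$ have $I+G-r$.

Given these, the budget and market clearing equations for $w$ are transportation equations on a connected bipartite graph with $I+G$ nodes. They have rank $I+G-1$. The semialgebraic set of all triples $(p,y,w)$ therefore has dimension at most that of the space of endowments. So its fibre over almost every $w$ is finite. □

With probability at least $1-\varepsilon/4$, all data are at least $\eta=\varepsilon/(4n\varphi)$. Put $K=n/\eta$. A consumer who buys some of $g$ then has $p_g\le Kp_h$ for every good $h$ available to him. In an equilibrium every good is bought by someone. Every country also buys some common good, because its trade is balanced. Hence all equilibrium prices lie in $[K^{-2},K]$.

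From now on we assume this lower bound on the data, the conclusion of lemma 4.3, and that of lemma 4.2 with $\delta=\varepsilon/(32n\varphi^2)$. Let $(p,x)$ be the equilibrium given by lemma 4.2. For components $C$ and $C'$ of its tie graph, define
$$F_{CC'}=\sum_{i\in C}\ \sum_{g\in C'}p_g(w_{ig}-x_{ig}),$$
omitting goods that are not available to $i$. The rows of $F$ sum to zero by the budget equations. Its columns sum to zero by market clearing.

**Lemma 4.4** There is a $\kappa_0=1/\mathrm{poly}$ with the following property. Let $\xi=(\xi_C)$, $\Delta=(\Delta_{ig})$ and $u=(u_g)$ have entries of absolute value at most $\kappa_0$. Put $p'_g=(1+\xi_C)p_g$ for $g\in C$, and suppose that for every component $C$,
$$(F\xi)_C+\sum_{i\in C}p'\cdot\Delta_i-\sum_{g\in C}p'_g\sum_i\Delta_{ig}=\sum_{g\in C}u_g. \tag{4.1}$$
Then, for endowments $w+\Delta$ and prices $p'$, there are bundles that follow the same patterns strictly and for which the excess demand for every good $g$ has value $u_g$.

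*Proof.* Divide the multiplier of each $i\in C$ by $1+\xi_C$. This preserves the equalities $\lambda p_g=s_m$. Put $x'_{ig}=x_{ig}+f_{ig}/p'_g$, where $f$ vanishes off the edges of the tie graph. We need
$$\sum_gf_{ig}=p'\cdot(w_i+\Delta_i-x_i),\qquad\sum_if_{ig}=u_g+p'_g\sum_i\Delta_{ig}.$$
On a tree these equations are solvable as soon as the two totals agree, and this is (4.1). Each $|f_{ig}|$ is at most the sum of the absolute values of the right-hand sides. So every slack changes by at most $\kappa_0\cdot\mathrm{poly}$, which is less than $\delta$ for a suitable $\kappa_0$. □

Taking $\Delta=0$ and $u=0$, lemmas 4.3 and 4.4 show that the kernel of $F$ consists of the constant vectors only.

Call a component *common* if it contains a common good, and *local* otherwise. A local component lies within one country. The submatrix of $F$ on the local components is therefore block diagonal. It has one block $F_j$, of order at most $d$, for each country with a local component. We note two facts.

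(a) *Every component contains a consumer.* Otherwise $F$ would have a zero row. As its columns sum to zero, its left kernel would have dimension at least two.

(b) *Each country with a local component has a consumer in a common component.* Otherwise the columns of $F$ for its local components would vanish outside $F_j$. Then $F_j$ would have zero column sums and so be singular. A kernel vector of $F_j$, extended by zeros, would be a nonconstant kernel vector of $F$.

**Lemma 4.5** Outside a further event of probability at most $\varepsilon/4$, all $F_j$ are invertible and $\|F_j^{-1}\|\le\mathrm{poly}$.

*Proof.* Let $i_0$ be a consumer of country $j$ as in (b). Choose a good $g_C$ in each local component $C$ of the country, and divide column $C$ of $F_j$ by $p_{g_C}$. Call the resulting matrix $X$.

For $g\in C$, the ratio $\rho_g=p_g/p_{g_C}$ is a product of ratios of slopes, determined by the pattern of the country. Also $x_{ig}=a_{ig}$ when $i$ and $g$ lie in different components. Since the columns of $F$ sum to zero,
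$$X_{C'C}=\sum_{i\in C'}\sum_{g\in C}\rho_g(w_{ig}-a_{ig})\quad(C'\ne C),\qquad X_{CC}=-\sum_{i\notin C}\sum_{g\in C}\rho_g(w_{ig}-a_{ig}).$$
For a fixed pattern, these formulas define $X$ as a function of the data. The endowment $w_{i_0g_C}$ occurs only in $X_{CC}$, with coefficient $-1$. So $\det X$ is a multilinear polynomial in these $d'\le d$ endowments, with leading coefficient $\pm1$.

Such a polynomial has absolute value below $\beta^{d'}$ with probability at most $2d'\varphi\beta$. This follows by induction. Write it as $wf_1+f_0$. If $|f_1|\ge\beta^{d'-1}$, then $w$ must fall in an interval of length at most $2\beta$.

Now fix $j$, $i_0$ and all data except the endowments of $i_0$. By lemma 2.2, the other consumers of the country have only polynomially many possible tuples of strictly followed patterns. Consumer $i_0$ has at most $(2n)^{c+d}$ patterns. A union bound over these patterns and over $j$ and $i_0$, with $\beta=1/\mathrm{poly}$, gives $|\det X|\ge1/\mathrm{poly}$ outside an event of probability $\varepsilon/4$. The entries of $X$ are at most poly, so Cramer's rule completes the proof. □

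Call $\omega$ *good* if all assumptions made so far and the conclusion of lemma 4.5 hold. This has probability at least $1-3\varepsilon/4$.

A union bound is not available for the common markets, because they depend on the patterns of all countries at once. We use directions again.

**Lemma 4.6** There are a number $\kappa=1/\mathrm{poly}$ and a set $\Theta$ of at most poly nonzero vectors in $\mathbb R^n$, both independent of $\omega$, with the following properties.

(i) Each $\theta\in\Theta$ has at most $k(k+1)$ nonzero entries. Their absolute values lie between $1/\mathrm{poly}$ and poly.

(ii) If $\omega$ is good, then either $\omega$ is $(1/\kappa)$-robust, or there is a $\theta\in\Theta$ such that $\omega+t\theta$ is $1/(\kappa t)$-robust whenever $0<t\le\kappa$ and $\omega+t\theta\in\Omega$.

*Proof.* Number the common components $0,\dots,r$, where $r\le k$ and good 0 lies in component 0. Choose a common good $g_a$ and, by (a), a consumer $i_a$ in each component $a$. We only change the endowments $w_{i_ag_b}$ with $a\ne b$, by amounts $\Delta_{ab}$.

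Given $(u_1,\dots,u_k)$, put $u_0=-\sum_{g=1}^k u_g$, and $u_g=0$ for domestic goods. We solve (4.1) with $\xi_0=0$.

The equations for the local components do not involve $\Delta$ or $u$. By lemma 4.5 they express the local entries of $\xi$ linearly in $\bar\xi=(\xi_1,\dots,\xi_r)$, with coefficients at most poly. The equation for component 0 follows from the others, since both sides of (4.1) sum to zero over all components.

If $r=0$, then $\xi=0$ is a solution. By lemmas 4.4 and 2.2, $\omega$ is then $(1/\kappa)$-robust for a suitable $\kappa$.

Let $r\ge1$. Define the matrix $\Gamma$ of order $r+1$ by $\Gamma_{ab}=p_{g_b}\Delta_{ab}$ for $a\neq b$, and by requiring zero column sums. Let $\bar\Gamma$ be $\Gamma$ without row and column 0, and let $v$ be the vector of sums of the rows $1,\dots,r$ of $\Gamma$. After substituting the local entries of $\xi$, the remaining equations read
$$(A+\bar\Gamma)\bar\xi=\bar u-v. \tag{4.2}$$
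Here the matrix $A$ does not depend on $\Delta$ or $u$, and $\bar u_a$ is the sum of the $u_g$ over component $a$.

The map $\Delta\mapsto(\bar\Gamma,v)$ is a linear bijection onto $\mathbb R^{r\times r}\times\mathbb R^r$. Indeed, $(\bar\Gamma,v)$ determines the rows $1,\dots,r$ of $\Gamma$, and the column sums determine row 0. The map and its inverse have norm at most poly.

Write $A=OP$, with $O$ orthogonal and $P$ positive semidefinite. Let $\Delta^*$ be the preimage of $(O,0)$. Round $\Delta^*$ to a vector $\theta$ on a grid of mesh $1/\mathrm{poly}$, so fine that the image $(O',v')$ of $\theta$ satisfies $\|O'-O\|\le1/2$ and $\|v'\|\le\kappa$. Then $\theta\ne0$. All vectors that can arise in this way lie in a fixed set $\Theta$ satisfying (i).

Take $\Delta=t\theta$ with $0<t\le\kappa$. All singular values of $A+tO=O(P+tI)$ are at least $t$. So those of $A+tO'$ are at least $t/2$. If $|u_g|\le\kappa t$ for $g=1,\dots,k$, then the right-hand side of (4.2) has norm $O(\kappa t)$, and hence $\|\bar\xi\|=O(\kappa)$.

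Thus all entries of $\xi$, $\Delta$ and $u$ are at most $\kappa\cdot\mathrm{poly}$, with a factor that does not depend on $\kappa$. Choose $\kappa=1/\mathrm{poly}$ so small that lemma 4.4 applies and all prices stay in $[\kappa,1/\kappa]$. The patterns are followed strictly, so they are listed for the economy $\omega+t\theta$. This proves (ii). □

*Proof of theorem 4.1.* Let $B\ge\kappa^{-2}$. For $\theta\in\Theta$, let $D_\theta$ be the set of all $\omega\in\Omega$ such that $\omega$ is not $B$-robust, but $\omega+t\theta$ is $B$-robust whenever $1/(\kappa B)\le t\le\kappa$ and $\omega+t\theta\in\Omega$. By lemma 4.6, every good $\omega$ that is not $B$-robust lies in some $D_\theta$.

Consider a line with direction $\theta$. The parameters of two points of $D_\theta$ on it differ by less than $1/(\kappa B)$ or by more than $\kappa$. The line meets $\Omega$ in a parameter interval of length at most poly. Cutting this interval into pieces of length at most $\kappa$ shows that $D_\theta$ has length at most $\mathrm{poly}/B$ on the line.

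Condition on the data outside the support of $\theta$. The remaining data have joint density at most $\varphi^{k(k+1)}$. By Fubini's theorem, $D_\theta$ has probability at most $\mathrm{poly}/B$. Since $|\Theta|\le\mathrm{poly}$, some $B=\mathrm{poly}$ makes the sum of these probabilities at most $\varepsilon/4$. □

## 5. The problem without perturbation

We now prove theorem 1.2. Membership in PPAD is known for separable piecewise linear concave markets under the connectivity condition of section 2 [18, 10]. For hardness we pass through a complementarity problem on a box. In this section the data are not rescaled to $(0,1]$.

A *ridge sum* is a function $\sum_r\pm\max(0,L_r)$, where the $L_r$ are affine with rational coefficients. The *box problem* has variables $q\in[-2,2]^2$ and $b_1,\dots,b_N\in[0,1]$. To $b_j$ belongs a ridge sum $f_j(q,b_j)$. To $q_l$, $l=1,2$, belongs a function $E_l(q,b)$ that is a sum over $j$ of ridge sums in $(q,b_j)$. A solution is a point at which each function is nonpositive unless its variable is at its upper bound, and nonnegative unless its variable is at its lower bound.

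The price regulation and the slopes $27,9,3,1$ in the next proof are adapted from [3].

**Lemma 5.1** The box problem reduces in polynomial time to the equilibrium problem with any fixed $c\ge3$ and one domestic good per country.

*Proof.* Let $p_l=(q_l+6)/4$ for $l=1,2$, and let the domestic good of country $j$ have price $1+b_j$. An affine function of $(q,b_j)$ is then a linear function $\beta\cdot p$ of the prices on $G_j$.

For goods $g,h\in G_j$ we define a consumer $T(\beta,g,h)$. With $M=1+2\|\beta\|_1$, he owns $M+\beta_l$ units of each good $l$. Each of his utilities has a first segment of length $M$, with slope 9 for $g$ and 27 for the other goods. The second segment has slope 3 for $h$ and 1 for the other goods.

At prices in $[1,2]$ he first buys $M$ units of each good other than $g$. He then buys up to $M$ units of $g$, and spends what is left on $h$. With $\mathbf 1_g$ denoting a unit vector, his excess demand is
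$$-\beta+\min(0,\beta\cdot p)\,\mathbf 1_g/p_g+\max(0,\beta\cdot p)\,\mathbf 1_h/p_h .$$
For $g\ne0$, the pair $T(\beta,0,g)$, $T(-\beta,0,0)$ therefore adds $\max(0,\beta\cdot p)$ to the value of the excess demand for $g$. The pair $T(-\beta,g,0)$, $T(\beta,0,0)$ subtracts that amount. Neither pair affects any other market except that of good 0. With such pairs we make $f_j$, $E_1$ and $E_2$ the values of the excess demands for the corresponding goods.

Let $R$ exceed the sum of all endowments of these consumers. Add to each country a *regulator*, who owns $R$ units of each good in $G_j$. His utility has slope 1 for good 0. For every other good it has slope 2 up to $R$ and slope 1 afterwards.

Suppose that in an equilibrium the highest price exceeds 2. No regulator buys that good, and the others cannot afford $R$ units of it, a contradiction.

Suppose that the lowest price is below 1. No regulator is a net seller of a cheapest good. A regulator with access to a cheapest good sells all his good 0 and is a net buyer of no good that is not cheapest. So he buys at least $R$ extra units of cheapest goods, which is more than the others can supply.

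Hence all prices lie in $[1,2]$. A regulator then holds at least $R$ units of $g\ne0$ if $p_g<2$, and at most $R$ units if $p_g>1$. Market clearing gives the conditions of the box problem. □

**Lemma 5.2** Let a function on $[-2,2]^2\times[0,1]$ be bounded by $L$ and $L$-Lipschitz. Suppose it can be evaluated to any inverse polynomial accuracy in polynomial time. Then a ridge sum within $1/L$ of it can be computed in time polynomial in $L$.

*Proof.* Extend the function periodically by reflection. A Fejér mean of polynomial order is within $1/(3L)$ of it. The polynomially many coefficients of this mean are approximated well enough by Riemann sums. Each term is a sine or cosine of an affine function, and we replace it by a sufficiently fine piecewise linear interpolant in that affine function. □

We reduce from the PPAD-complete problem End of the Line [5]. It is given by Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ with $P(0)=0\ne S(0)$. One must find a $u$ with $P(S(u))\ne u$, or a $u\ne0$ with $S(P(u))\ne u$. We first arrange the circuits in a cyclic program, which computes and uncomputes in the manner of Bennett [2].

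A *stage* is a set of *live* bits with a set of conditions on them. A condition is an *equation* $b_1=b_2$ or $b_1+b_2=b_3+2b_4$ in distinct bits, or a *unit condition* $b_1=1$. The second kind of equation is a half adder, so these conditions can express any circuit. A 0-1 assignment to the live bits that satisfies the conditions is *valid*.

An *extension* adds one condition, and possibly new bits occurring in it. The condition contains at most two old bits, the *controls*, and for given controls it has at most one 0-1 solution. A valid assignment of the smaller stage that cannot be extended is a *dead end*.

We use four stages.

- Stage I has the bits of $u$ and no conditions.
- Stage III has the bits of $v$, half adders computing their disjunction $o$, and the condition $o=1$.
- Stage II consists of stage III, the bits of $u$, a constant bit 1, circuits computing $v'=S(u)$ and $u'=P(v)$, and the equations $v=v'$ and $u=u'$.
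- Stage IV consists of stage III, the bits of $u$, and the equations $u=v$.

They are connected by four chains of extensions.

- From I to II we add the constant, the circuit $S$, the bits of $v$ through $v=v'$, the disjunction, $o=1$, the circuit $P$, and $u=u'$. A dead end has $P(S(u))\ne u$. This includes the case $S(u)=0$.
- From III to II we add the constant, the circuit $P$, the bits of $u$ through $u=u'$, the circuit $S$, and $v=v'$. A dead end has $v\ne0$ and $S(P(v))\ne v$.
- From III to IV we add the bits of $u$. There are no dead ends.
- From I to IV we add the bits of $v$, the disjunction, and $o=1$. The only dead end is the zero assignment in the last extension. We call that extension *special*.

So every dead end of a non-special extension solves End of the Line.

We run through the cycle I, II, III, IV, I, taking the second and fourth chains backwards. Time $t$ runs over a circle of length $T$. Every extension occupies six unit intervals, its *phases*, numbered from the smaller stage to the larger one. We use coordinates $(t,y)$, $|y|\le5$, on the annulus
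$$q=\Bigl(1-\frac y{10T^2}\Bigr)\Bigl(\cos\frac{2\pi t}T,\ \sin\frac{2\pi t}T\Bigr).$$

Each condition $\nu$ is present during one arc $[t_1,t_2]$. We let this arc begin and end at the middle of phase 4 of the extensions that add and remove the condition. Let $L_\nu(q)$ be $T^2$ times the signed distance to the chord of the unit circle that cuts off this arc, positive on the side of the arc. Round its coefficients to rationals, with an error of at most $1/2$ on the box.

On the unit circle the distance to the chord is
$$2\,\bigl|\sin(\pi(t-t_1)/T)\,\sin(\pi(t-t_2)/T)\bigr|.$$
This is at least $2/T^2$ if $t$ is at least $1/2$ away from $t_1$ and $t_2$. So on the annulus, outside those two phases, the weight $\psi_\nu=\max(0,L_\nu)$ is at least 1 on the arc and is 0 off the arc. Moreover $|L_\nu|\le5T^2$ on the whole box.

Number the equations $\nu=1,2,\dots$ and write them as $z_\nu(b)=0$, with $z_\nu$ linear. The *checksum* is
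$$\Sigma(q,b)=\sum_\nu(100T^2)^\nu\,\psi_\nu(q)\,z_\nu(b).$$
Here each product $\psi_\nu b_j$ stands for $\max(0,L_\nu-5T^2(1-b_j))$. This equals the product if $b_j\in\{0,1\}$ or $\psi_\nu=0$. Thus $\Sigma$ is a sum of ridge sums.

Consider one extension, and let $J$ be the set of bits in its condition. Let the *code* $r(b)\in\{0,1,2,3\}$ be the binary number formed by the controls, extended linearly in $b$. In the special extension put $r(b)=10(o-1)$ instead.

Choose a piecewise linear path $\zeta(y)\in[0,1]^J$, with bounded slopes, that satisfies the added condition as a real equation. We require that $\zeta$ equals a given 0-1 solution whenever $y$ is within $1/4$ of the code of that solution. Such a path exists by convexity. Put $\zeta_j=0$ for $j\notin J$.

Three functions of $t$ are defined by the following table, in which an arrow denotes a linear change between 0 and 1.

| phase | 1 | 2 | 3 | 4 | 5 | 6 |
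|---|---|---|---|---|---|---|
| $\sigma$ | ↗ | 1 | 1 | 1 | 1 | ↘ |
| $\mu$ | 0 | ↗ | 1 | 1 | ↘ | 0 |
| $\rho$ | 0 | 0 | ↗ | 1 | 1 | 1 |

Let $\rho_j$ be 1 for the old bits, $\rho$ for the new bits, and 0 for all other bits. Let $\chi(y)$ be 0 for $y\ge-1$, be 1 for $y\le-2$, and be linear in between. On the annulus we define
$$f_j=2(1-\rho_j)\sigma\zeta_j(y)+2\rho_jb_j-1,$$
$$E_1=-1+20\,U+2\max(0,y-4),\qquad E_2=y-\sigma r(b)+\Sigma,$$
where
$$U=\sum_j\rho_j\min(b_j,1-b_j)+\mu\sum_{j\in J}|b_j-\zeta_j(y)|+\sum_{\nu:\ b_j=1}\psi_\nu(1-b_j)+\chi(y)\sum_jb_j .$$
The third sum runs over the unit conditions. As $y$ decreases from $-2$ to $-3$, we interpolate $f_j$ linearly to $-1$, and we keep $f_j=-1$ for $y\le-3$. The definitions for consecutive extensions agree at their common stage.

**Lemma 5.3** Let $q$ lie in the annulus and $\|E(q,b)\|_\infty\le1/4$. Suppose that $b_j=1$ whenever $f_j>1/4$, and $b_j=0$ whenever $f_j<-1/4$. Then the extension is not special, its old bits form a dead end, and $y\ge-1/4$.

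*Proof.* All terms of $U$ are nonnegative, and $U\le1/16$. A bit with $\rho_j=1$ is therefore within $1/16$ of 0 or 1, and within $1/16$ of 0 if $y\le-2$. In both cases $f_j$ forces it to be exactly 0 or 1. This applies to every bit that occurs in a condition of positive weight.

Unit conditions of weight at least 1 hold because $U\le1/16$. A weight strictly between 0 and 1 occurs only for the added condition in phase 4. There $\sum_{j\in J}|b_j-\zeta_j|\le1/16$, and $\zeta$ satisfies the condition. So $b$ violates it by at most $1/8$, and being integral, satisfies it.

If an equation of weight at least 1 were violated, the violated equation of positive weight with the largest number would dominate the checksum, since $\psi_\nu|z_\nu|\le15T^2$. We would get $|\Sigma|\ge50$. This is impossible because $|y-\sigma r(b)|\le15$.

So all conditions of positive weight hold. The old bits form a valid assignment, $\Sigma=0$, the third sum in $U$ vanishes, and
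$$|y-\sigma r(b)|\le1/4. \tag{5.1}$$

Suppose that the extension is special and $o=0$. Then all live bits are zero, and the other bits are zero because their $f_j$ is $-1$. Since $y\ge-5$, (5.1) gives $\sigma<1$, so we are in phase 1 or 6. In phase 6 the condition $o=1$ would hold. In phase 1 we have $U=0$ and $E_1=-1$, a contradiction.

In all other cases $r(b)\in[0,3]$, so $-1/4\le y\le13/4$. Suppose that the old bits are not a dead end. In phases 1 and 6 we immediately get $U=0$.

In phases 2 to 5 we have $\sigma=1$. By (5.1), $\zeta(y)$ is the 0-1 solution that agrees with the controls. Each new bit equals $\zeta_j$:

- in phase 2, because $f_j=2\zeta_j-1$;
- in phases 3 and 4, because $|b_j-\zeta_j|\le1/16$, so that $f_j$ is within $1/8$ of $2\zeta_j-1$;
- in phase 5, because the added condition holds.

So again $U=0$ and $E_1=-1$, a contradiction. □

*Proof of theorem 1.2.* We extend the functions from the annulus to the box. The checksum is already defined everywhere. On the annulus write
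$$E-(0,\Sigma)=E^0(q)+\sum_jE^j(q,b_j),\qquad E^j(q,0)=0 .$$

On the inner circle $y=5$ we have $E_1\ge1$. Inside it we interpolate linearly along radii, to the values $(1,0)$ for $E^0$ and zero for all $E^j$ and $f_j$ at the centre. Then $E_1\ge1$ on the inner disc.

On the outer circle $y=-5$ we have $f_j=-1$ and $E(q,0)=E^0(q)$. So lemma 5.3 gives $\|E^0\|_\infty>1/4$ there. The second coordinate of $E^0$ is $-5$, except in the special extension, where it is $-5+10\sigma$. It changes sign exactly twice. At the change in phase 1 the first coordinate is $-1$, and at the change in phase 6 it is positive. Hence $E^0$ has winding number $\pm1$ on this circle. We make it $+1$ by reversing the sign of $E_2$ if necessary, which does not affect lemma 5.3.

Identifying the plane with $\mathbb C$, we can now write $E^0=-q\exp(g(t))$ on the outer circle. The function $g$ is periodic, and its size and Lipschitz constant are polynomially bounded. Outside the circle put
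$$E^0(q)=-q\exp\bigl(\alpha(|q|)\,g(t)\bigr),$$
where $\alpha$ falls linearly from 1 on the circle to 0 at radius $3/2$, and then stays 0. In this region $E^0$ has modulus at least $1/4$, so $\|E^0\|_\infty>1/8$. We also put $f_j=-1$ there, and keep each $E^j$ constant along radii.

All of $f_j$, $E^0$ and $E^j$ satisfy the hypotheses of lemma 5.2 with a polynomial $L$. Replace them by ridge sums, with error at most $1/8$ in each $f_j$ and total error at most $1/8$ in each coordinate of $E$. The checksum is kept exactly. This gives a box problem of polynomial size.

Let $(q,b)$ solve it. If $q$ lies outside the outer circle, then $b=0$ and $\Sigma=0$. On the boundary of the box, the approximation of $E$ is then within $1/8$ of $-q$, which violates the conditions for a solution.

So $q$ is interior, the approximation of $E$ vanishes, and $\|E(q,b)\|_\infty\le1/8$. This excludes both the outer region and the inner disc. By lemma 5.3, $b$ contains a dead end of a non-special extension. Hence $u$ or $v$ solves End of the Line, and lemma 5.1 completes the proof. □

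## 6. Concluding remarks

The two theorems together locate the difficulty of the block diagonal problem. The hard economies of section 5 use consumers of exponentially different sizes, whose trades must cancel exactly in one common market. Section 4 shows that after a small perturbation some equilibrium no longer depends on any cancellation of this kind.

Theorem 1.1 counts exact operations on real numbers, and the degree of its polynomial grows with $c$ and $d$. We have made no computational tests. The algorithm does not follow a price adjustment path, so the theorem gives no bound for the three algorithms of [9].

Lemma 4.2 uses the randomness of the utilities as well as that of the endowments. We do not know whether random endowments alone suffice, or whether theorem 4.1 has an analogue for smooth utilities.

## References

[1] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", SIAM Journal on Computing 35 (2006) 855-881.

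[2] C.H. Bennett, "Logical reversibility of computation", IBM Journal of Research and Development 17 (1973) 525-532.

[3] X. Chen, D. Dai, Y. Du and S.-H. Teng, "Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities", Proceedings of FOCS 2009; arXiv:0904.0644.

[4] X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria", Journal of the ACM 56 (2009), article 14.

[5] C. Daskalakis, P.W. Goldberg and C.H. Papadimitriou, "The complexity of computing a Nash equilibrium", SIAM Journal on Computing 39 (2009) 195-259.

[6] G. Debreu, "Economies with a finite set of equilibria", Econometrica 38 (1970) 387-392.

[7] A. Deligkas, J. Fearnley and R. Savani, "Path polymatrix games are PPAD-hard", arXiv:2002.12119; conference version in Proceedings of ICALP 2020.

[8] N.R. Devanur and R. Kannan, "Market equilibria in polynomial time for fixed number of goods or agents", Proceedings of FOCS 2008.

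[9] T.M. Doup, A.H. van den Elzen and A.J.J. Talman, "Simplicial algorithms for solving the nonlinear complementarity problem on the simplotope", Research Memorandum, Tilburg University, March 1986.

[10] J. Garg, R. Mehta, M. Sohoni and V.V. Vazirani, "A complementary pivot algorithm for market equilibrium under separable, piecewise-linear concave utilities", SIAM Journal on Computing 44 (2015) 1820-1847.

[11] L.-S. Huang and S.-H. Teng, "On the approximation and smoothed complexity of Leontief market equilibria", Proceedings of Frontiers in Algorithmics 2007.

[12] S.M. Kakade, M. Kearns and L.E. Ortiz, "Graphical economics", Proceedings of COLT 2004.

[13] G. van der Laan, "The computation of general equilibrium in economies with a block diagonal pattern", Econometrica 53 (1985) 659-665.

[14] A. Mansur and J. Whalley, "A decomposition algorithm for general equilibrium computation with application to international trade models", Econometrica 50 (1982) 1547-1557.

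[15] R.R. Maxfield, "General equilibrium and the theory of directed graphs", Journal of Mathematical Economics 27 (1997) 23-51.

[16] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", Combinatorica 7 (1987) 105-113.

[17] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", Journal of the ACM 51 (2004) 385-463.

[18] V.V. Vazirani and M. Yannakakis, "Market equilibrium under separable, piecewise-linear, concave utilities", Journal of the ACM 58 (2011), article 10.
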